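# Newton method for stochastic control problems: sharp dependence on the time horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how the number of iterations needed to solve a convex stochastic control problem grows with the horizon $T$. The control is scalar. The state follows a linear ODE in $\mathbb R^d$ with bounded random coefficients, whose drift matrix has norm at most $b$. The running cost is jointly strongly convex, with a bounded Lipschitz Hessian and a bounded gradient at the origin. Errors are measured in the essential supremum norm.

For large $T$, in the worst case over such problems and over general filtrations, the best deterministic algorithm needs $\log_2\ln(1/\varepsilon)+\Theta(K)$ second-order expansions of the cost along trajectories to reach accuracy $\varepsilon$. Here $K=T$ if $d=1$. If $d\ge2$, then $K=T^2$ for $b=0$ and $K=e^{2bT}$ for $b>0$. A second state variable can thus make the problem exponentially harder, even when the running cost has condition number arbitrarily close to one.

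We also give an explicit problem on which the Newton method with the gradient line search of Gobet and Grangereau, started from zero, needs $e^{\Theta(K)}$ iterations. A different first phase solves this problem to fixed accuracy with $O(K)$ linear-quadratic subproblems.

## 1 Introduction

In this paper, we ask how long the first phase of a Newton-type method must last before quadratic convergence sets in. The problems we consider have the form

$$\left.\begin{aligned}&\mathcal J(u):=\mathbb E\Big[\int_0^T l(t,\omega,u_t,X^u_t)\,\mathrm dt\Big]\\ &\text{s.t. } X^u_t=x_0+\int_0^t(\alpha_su_s+\beta_sX^u_s)\,\mathrm ds\end{aligned}\right\}\longrightarrow\min_u, \tag{1.1}$$

with a real-valued control, a state in $\mathbb R^d$ and a general filtration.

**State of the art.** Gobet and Grangereau [GG22] developed the Newton method for (1.1) with $d=1$. They observed that $\nabla^2\mathcal J$ may fail to be Lipschitz in the mean-square norm, and worked with essentially bounded processes instead. Their Gradient Backtracking line search accepts a step $\sigma\in(0,1]$ in the Newton direction $\Delta$ when
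$$\|\nabla\mathcal J(u+\sigma\Delta)\|_\infty\le(1-\gamma\sigma)\|\nabla\mathcal J(u)\|_\infty ,$$
where $\gamma\in(0,1)$ is fixed. They prove global convergence, which becomes quadratic after finitely many iterations [GG22, Theorem 3.15]. Read as a function of $T$, their bound on this number of iterations is in general doubly exponential. They also indicate that their results extend to higher dimension.

For deterministic nonlinear control, explicit convergence neighborhoods of the Newton method are given in [FZ26]. Sensitivity bounds that are uniform in the horizon are known in discrete time under controllability or stabilizability assumptions. See [NA20] for deterministic problems and [SNA22] for stochastic linear-quadratic ones, where the bounds hold in conditional mean square. In the other direction, [Pre26] exhibits deterministic regulators whose first step amplifies the state exponentially in the horizon, in a dimension that grows with the horizon.

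Lower bounds valid for all algorithms go back to Nemirovsky and Yudin [NY83], who obtained the order $\log\log(1/\varepsilon)$ for second-order methods. Arjevani, Shamir and Shiff [ASS19] determined the length of the first phase, up to logarithmic factors, for strongly convex functions with a Lipschitz Hessian on a high-dimensional Euclidean space. Their hard functions are not of the form (1.1), and their upper bounds need a regularity that $\mathcal J$ lacks. We know of no earlier lower bound on the number of iterations for (1.1) in terms of $T$.

**Our contributions.** Let $|\alpha|\le1$ and $|\beta|\le b$, and let $l$ be jointly strongly convex and smooth, as specified in Section 2.1. Set

$$K:=\begin{cases}T&\text{if } d=1,\\ T^2&\text{if } d\ge2,\ b=0,\\ e^{2bT}&\text{if } d\ge2,\ b>0.\end{cases}\tag{1.2}$$

We prove the following worst-case results, for large $T$ and in the essential supremum norm.

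1. The optimal number of second-order queries for a deterministic algorithm is $\log_2\ln(1/\varepsilon)+\Theta(K)$ (Theorem 2.3). For deterministic data, the second term drops to $O(\ln T+bT)$ (Theorem 4.4).
2. The norm of the inverse Hessian is $e^{\Theta(K)}$ (Corollary 4.2). A doubly exponential bound is thus never needed for $d=1$, and is unavoidable for $d\ge2$, $b>0$.
3. On an explicit problem started from zero, the line search of [GG22] needs $e^{\Theta(K)}$ iterations (Theorem 3.3 and Remark 3.4). It is therefore exponentially suboptimal, already in the scalar setting of [GG22]. On the same problem, any line search with bounded step lengths needs $\Omega(K)$ iterations.

The lower bounds rest on a linear-quadratic problem, driven by a single random time, whose optimal state grows to $e^{cK}$ on a rare event. The upper bounds rest on one stability estimate, applied to all the iterates at once. Remark 2.4 describes the limits of these results.

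**Organization of the paper.** Section 2 gives the assumptions and the main theorem. Section 3 contains the lower bounds and Section 4 the matching upper bounds. The longer proofs are in Section 5.

**Notations.** We write $|\cdot|$ for the Euclidean norm and the induced matrix norm, and $\mathbb E_t$ for the conditional expectation given $\mathcal F_t$. Filtrations satisfy the usual conditions. Processes that agree $\mathrm dt\otimes\mathrm d\mathbb P$-a.e. are identified. The spaces of square-integrable and of essentially bounded predictable processes are $\mathbb H^{2,2}$ and $\mathbb H^{\infty,\infty}$, with norms $\|\cdot\|_2$ and $\|\cdot\|_\infty$. The scalar product of $\mathbb H^{2,2}$ is $\langle\cdot,\cdot\rangle$. We also use
$$\langle w,z\rangle_t:=\mathbb E_t\Big[\int_t^Tw_s\cdot z_s\,\mathrm ds\Big],\qquad [z]_t:=\langle z,z\rangle_t^{1/2}.$$
The gradient and Hessian of $l$ in $z=(u,x)$ are $l'$ and $l''$, and we usually omit $(t,\omega)$. A vector of $\mathbb R^{1+d}$ is split as $w=(w^u,w^x)$.

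## 2 Control problem: setting, assumptions and preliminary results

### 2.1 Setting and assumptions

Fix $d\ge1$, $b\ge0$ and $q\in(0,1)$, and let $T\ge2$. The following assumptions are in force throughout.

**(Lin-Dyn)** The $\mathbb R^d$-valued process $\alpha$ and the $\mathbb R^{d\times d}$-valued process $\beta$ are predictable, with $|\alpha|\le1$ and $|\beta|\le b$. The initial state is deterministic and $|x_0|\le1$.

**(Conv)** The cost $l$ is predictable in $(t,\omega)$ and $C^2$ in $z$, with $|l''-\mathrm{Id}|\le q$.

**(Reg)** The Hessian $l''$ is $1$-Lipschitz in $z$. Moreover $|l(0)|\le1$ and $|l'(0)|\le1$.

For $d=1$ and $\beta=0$, these assumptions imply those of [GG22, Theorem 3.15], with zero terminal cost. Our scalar lower bounds use $\beta=0$, so they apply to that setting.

Unless stated otherwise, $c,C>0$ depend only on $(d,b,q)$ and may change from line to line. "For large $T$" means for all $T$ above a threshold that depends only on $(d,b,q)$.

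### 2.2 Adjoint process and optimality conditions

A *trajectory on $[t,T]$* is a pair $z=(v,X)$, where $v$ is predictable and square-integrable, $X_t\in\mathbb L^2(\mathcal F_t)$, and $\mathrm dX/\mathrm ds=\alpha v+\beta X$. Let $\mathcal V$ be the closed subspace of $\mathbb H^{2,2}$ formed by the trajectories on $[0,T]$ with $X_0=0$.

Write $Z^u:=(u,X^u)$. The functional $\mathcal J$ is continuous and strongly convex. Its unique minimizer $u^*$ is characterized by
$$l'(Z^*)\in\mathcal V^\perp,\qquad Z^*:=Z^{u^*}.\tag{2.1}$$

Let $\Phi(s,t)$ be the flow of $\mathrm dX/\mathrm ds=\beta X$. The *adjoint* of $w\in\mathbb H^{2,2}$ is the càdlàg process
$$Y_t:=\mathbb E_t\Big[\int_t^T\Phi(s,t)^\top w^x_s\,\mathrm ds\Big].$$

**Lemma 2.1.** *We have $w\in\mathcal V^\perp$ if and only if $w^u+\alpha\cdot Y=0$ a.e. In that case, every trajectory $z=(v,X)$ on $[t,T]$ satisfies*
$$\langle w,z\rangle_t=Y_t\cdot X_t.\tag{2.2}$$

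*Proof.* Variation of constants, Fubini's theorem and the tower property give
$$\langle w,z\rangle_t=Y_t\cdot X_t+\mathbb E_t\Big[\int_t^T(w^u_s+\alpha_s\cdot Y_s)v_s\,\mathrm ds\Big].$$
Both claims follow, since $Y$ agrees a.e. with its predictable left limit. □

The same identity shows that $\nabla\mathcal J(u)=w^u+\alpha\cdot Y$ for $w=l'(Z^u)$. The Gateaux derivative $\nabla^2\mathcal J(u)(v)$ is given by the same formula with $w=l''(Z^u)z$, where $z=(v,X)\in\mathcal V$. This operator is bounded and coercive on $\mathbb H^{2,2}$, hence invertible. The Newton direction is the control of the unique $z\in\mathcal V$ such that
$$l'(Z^u)+l''(Z^u)z\in\mathcal V^\perp.\tag{2.3}$$

### 2.3 Algorithms and the main result

**Definition 2.2.** An *algorithm* knows the filtered space and the dynamics, but not $l$. A *query* is a control $u\in\mathbb H^{2,2}$, and its answer is the triple of processes $l(Z^u)$, $l'(Z^u)$, $l''(Z^u)$. Each query, and the final output $\hat u$, is an arbitrary deterministic function of the previous answers.

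We denote by $\mathcal N(T,\varepsilon)$ the least $k$ with the following property. For every filtered space and every dynamics satisfying (Lin-Dyn), some algorithm with $k$ queries achieves $\|\hat u-u^*\|_\infty\le\varepsilon$ for all $l$ satisfying (Conv) and (Reg).

One query determines $\mathcal J(u)$, $\nabla\mathcal J(u)$ and the Newton direction. All other computations, including conditional expectations, are free.

**Theorem 2.3.** *For large $T$ and all $\varepsilon\in(0,1/e]$,*
$$cK\le\mathcal N(T,\varepsilon)-\log_2\ln(1/\varepsilon)\le CK.$$
*The same bounds hold when the error is measured by $\|\cdot\|_2$, provided $\varepsilon\le e^{-CK}$.*

**Remark 2.4.** Three restrictions should be kept in mind.

- The theorem concerns deterministic algorithms, and its hard cost depends on the algorithm. Theorem 3.3 gives one fixed hard cost for the Newton method.
- The worst case is taken over all filtrations and all bounded predictable coefficients. Our examples use a filtration with one jump. For $d\ge2$, the jump intensity and the speed at which $\alpha$ varies grow with $T$.
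- The difficulty lies on rare events. In mean square, $O(\ln(T/\varepsilon)+bT)$ queries always suffice (Remark 4.5), so the last assertion needs a restriction on $\varepsilon$.

## 3 Lower bounds

Throughout this section, $a:=q/3$ and $T_0:=T-1$.

### 3.1 A linear-quadratic problem with a large optimal control

**Proposition 3.1.** *For large $T$, there exist a filtration generated by one random time, a dynamics satisfying* (Lin-Dyn), *a unit vector $\zeta$, and a deterministic quadratic form $l^0(t,\cdot)$ satisfying* (Conv) *and* (Reg), *with the following properties.*

1. *On $(T_0,T]$, we have $\alpha=0$, $\beta=0$ and $l^0=\frac12(u-a\zeta\cdot x)^2+\frac12|x|^2$. If $d=1$, then $\beta=0$ on $[0,T]$.*
2. *There are an event $E\in\mathcal F_{T_0}$ with $\mathbb P(E)\ge e^{-CK}$ and a number $y^*\ge e^{cK}$ such that the optimal state satisfies $a\zeta\cdot X^*_{T_0}=y^*$ on $E$.*

The proof is in Section 5.1. Note that $u^*=y^*$ on $(T_0,T]\times E$, and that $|(l^0)''-\mathrm{Id}|\le2a$ on $(T_0,T]$.

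For any admissible cost, the zero control has $|X^0_t|\le e^{bt}$ and $|l'(Z^0_t)|\le3e^{bt}$. Hence
$$\|\nabla\mathcal J(0)\|_\infty\le3e^{bT}+3\int_0^Te^{2bs}\,\mathrm ds.$$
In Proposition 3.1 with $d=1$, we may replace $b$ by $0$ in these bounds. For the dynamics of that proposition we therefore have, in every dimension,
$$\|X^0\|_\infty\le K,\qquad\|\nabla\mathcal J(0)\|_\infty\le CK.\tag{3.1}$$

### 3.2 The Newton method with line search

**Example 3.2.** Take the dynamics of Proposition 3.1 and the deterministic cost
$$l(t,u,x):=l^0(t,u,x)+a\cos(u-2\pi t)\,\mathbf 1_{t>T_0}.$$
It satisfies (Conv) and (Reg). On $(T_0,T]$ the state is a constant $x$. With $y=a\zeta\cdot x$, the minimal cost on this interval is
$$\tfrac12|x|^2+\int_{T_0}^T\min_{v\in\mathbb R}\Big\{\tfrac12v^2+a\cos(v+y-2\pi t)\Big\}\mathrm dt .$$
By periodicity, the integral does not depend on $y$. The optimal state is therefore that of Proposition 3.1, and the first-order condition in $v$ gives
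$$|u^*-y^*|\le a\quad\text{on }(T_0,T]\times E.\tag{3.2}$$

**Theorem 3.3.** *In Example 3.2, with $T$ large, let $u^{(0)}=0$ and $u^{(k+1)}=u^{(k)}+\sigma_k\Delta^{(k)}$, where $\Delta^{(k)}$ is the Newton direction and $\sigma_k\in\mathbb R$. Suppose that $\|u^{(k)}-u^*\|_\infty\le1$.*

1. *If $\sigma_j\in[0,1]$ and $\|\nabla\mathcal J(u^{(j)})\|_\infty\le\|\nabla\mathcal J(0)\|_\infty$ for all $j$, then $k\ge e^{cK}$.*
2. *If $|\sigma_j|\le\bar\sigma$ for all $j$, then $k\ge c'K$, where $c'>0$ depends only on $(d,b,q,\bar\sigma)$.*

The first case covers the Gradient Backtracking line search, whatever its parameters. The second covers standard backtracking. It also covers exact minimization of $\mathcal J$ along the Newton direction, whose steps are at most $(1+q)/(1-q)$.

*Proof.* Fix $\omega\in E$ outside a null set. For an iterate $u$ and $t\in(T_0,T]$, put
$$y:=a\zeta\cdot X^u_{T_0},\qquad v(t):=u_t-y,\qquad\varphi(t):=u_t-2\pi t .$$
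Since $\alpha=0$ on this interval, $\nabla\mathcal J(u)=v-a\sin\varphi$ there. The Newton equation reads
$$(1-a\cos\varphi)\,\Delta_t=\dot y-v+a\sin\varphi,\tag{3.3}$$
where $\dot y$ is the variation of $y$ in the direction $\Delta$. It does not depend on $t$.

By induction, every iterate coincides on $(T_0,T]$ with a continuous $1$-periodic function of $t$. We extend $v$ and $\varphi$ to $\mathbb R$ accordingly. Then $\varphi(t+1)=\varphi(t)-2\pi$, so $\cos\varphi$ takes both values $\pm1$.

Mark the next iterate with a superscript $+$, and set $D:=y^+-y=\sigma\dot y$. Wherever $\cos\varphi(t)=\pm1$, equation (3.3) gives
$$v^+(t)=(1-\sigma)v(t)+a_\pm\big(D-\sigma v(t)\big),\qquad a_\pm:=\frac{\pm a}{1\mp a}.\tag{3.4}$$

*Case 1.* By (3.1) and continuity, all the iterates satisfy $\max|v|\le CK$. Equation (3.4) then gives $|D|\le CK$ at every step. Thus $|u^{(k)}|\le C(k+1)K$ on $(T_0,T]$. Comparing with (3.2) gives $y^*\le2+C(k+1)K$, which proves the claim.

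*Case 2.* Here the constants may depend on $\bar\sigma$. Let $I$ be the range of $v$, let $\ell$ be its length, and let $M:=\max|v|$.

Take $p=v(t_0)\in I$. Let $t_1\le t_0+1$ be the first time after $t_0$ at which $|\varphi-\varphi(t_0)|=2\pi$. On $[t_0,t_1]$, the function $\cos\varphi$ takes both values $\pm1$, and $|v-p|\le4\pi$. By (3.4), both numbers
$$(1-\sigma)p+a_\pm(D-\sigma p)$$
lie within distance $C$ of $I^+$. Subtracting them, and then substituting back, we get for every $p\in I$
$$|D-\sigma p|\le C(\ell^++1),\qquad\operatorname{dist}\big((1-\sigma)p,I^+\big)\le C(\ell^++1).$$
Apply this at both endpoints of $I$ and use $|\sigma|+|1-\sigma|\ge1$. This yields
$$\ell+1\le C(\ell^++1),\qquad M^++|D|\le C(M+\ell^++1).\tag{3.5}$$

At iteration $k$, the hypothesis and (3.2) give $\ell_k\le4$. The first inequality in (3.5), iterated backward, gives $\ell_j+1\le5C^k$ for all $j\le k$. The second, iterated forward from $M_0=|y_0|\le K$, gives $M_k+|y_k|\le C^{k+1}K$ with a larger $C$. Hence
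$$e^{cK}\le y^*\le2+C^{k+1}K.$$
Since $k=0$ is excluded by (3.2), the claim follows. □

**Remark 3.4.** The first bound is sharp up to the constant in the exponent. For fixed line-search parameters, the proof of [GG22, Theorem 3.15] bounds the number of iterations before quadratic convergence by $O(1+L\Gamma^2\|\nabla\mathcal J(0)\|_\infty)$. Here $L$ is the Lipschitz constant of $\nabla^2\mathcal J$ and $\Gamma$ bounds its inverse, both in $\mathbb H^{\infty,\infty}$. That argument does not involve $d$. The formulas of Section 2.2 give $L\le(1+Te^{bT})^3$, and Corollary 4.2 gives $\Gamma\le e^{CK}$. The number of such iterations is therefore $e^{O(K)}$.

### 3.3 Arbitrary deterministic algorithms

We run the classical resisting-oracle construction of [NY83] separately at each $(t,\omega)$. We do so on a set that is short in time, so that the changes to the cost have little effect on earlier decisions.

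*Proof of the lower bounds in Theorem 2.3.* Take the problem of Proposition 3.1 and an algorithm with $k$ queries.

**Step 1: scales.** Fix $\psi\in C_c^\infty((-1,1))$ with $\psi(x)=x$ for $|x|\le1/2$. Choose $\theta\in(0,1/6]$ such that $2\theta\|\psi''\|_\infty\le a$ and $2\theta\|\psi'''\|_\infty\le1$. With $c$ as in Proposition 3.1, let $j_0$ be the largest integer such that $r_0:=\theta^{-j_0}\le e^{cK}/2$. Thus $j_0$ is of order $K$, and $r_0\le y^*/2$.

Define $r_{j+1}:=\theta\min(r_j,r_j^2)$. Then $r_j\ge1$ for $j\le j_0$, and $r_{j_0+i}=\theta^{2^i-1}$ for $i\ge0$. In particular,
$$r:=r_{k+1}\ge\theta^{2^{k+1-j_0}}.\tag{3.6}$$
Set $\eta:=((1-q)r/r_0)^2<1$ and $S:=(T-\eta,T]\times E$. This predictable set has measure $|S|=\eta\,\mathbb P(E)$.

**Step 2: the costs.** We build costs $l^0+\mathbf 1_Sf_j(t,\omega,u)$ and predictable centers $m_j$ on $S$. The invariant is that $f_j$ is affine in $u$, with slope $y^*-m_j$, on $B_j:=[m_j-r_j,m_j+r_j]$. Start with $f_0=0$ and $m_0=y^*$. Given a predictable sign $s\in\{-1,1\}$, set
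$$m_{j+1}:=m_j+2sr_{j+1},\qquad f_{j+1}(u):=f_j(u)-2sr_{j+1}r_j\,\psi\Big(\frac{u-m_j}{r_j}\Big).\tag{3.7}$$

Since $3r_{j+1}\le r_j/2$, the interval $B_{j+1}$ lies in the middle half of $B_j$, and the invariant is preserved. The added term is supported in $B_j$, where $f_j''=0$. Hence $|f_j''|\le a$ and $|f_j'''|\le1$ for all $j$. Also, $f_j$ vanishes near $u=0$. All these costs therefore satisfy (Conv) and (Reg).

For $j<k$, let $u$ be query number $j+1$. At each point of $S$, choose $s=1$ if $u\le m_j$ and $s=-1$ otherwise. Answer with the cost $l^0+\mathbf 1_Sf_{j+1}$. Then $u\notin B_{j+1}$. All later changes are supported in $B_{j+1}$, so they leave this answer unchanged.

After the last query, apply (3.7) once more with each of the two constant signs. This gives two costs $l^\pm$, whose centers $m^\pm\in B_0$ differ by $4r$. The algorithm returns the same $\hat u$ for both.

**Step 3: the two minimizers are far apart.** Let $Z^*$ be optimal for $l^0$, and let $Z^\pm=(u^\pm,X^\pm)$ be optimal for $l^\pm$. Obtain $\bar Z^\pm$ from $Z^*$ by replacing the control on $S$ with $m^\pm$. The state is unchanged, because $\alpha=0$ on $S$. The invariant gives
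$$(l^\pm)'(\bar Z^\pm)-(l^0)'(Z^*)=\mathbf 1_S\,\big(0,\,-a(m^\pm-y^*)\zeta\big).$$

Put $z=(v,X):=Z^\pm-\bar Z^\pm\in\mathcal V$. As $X$ is constant on $[T_0,T]$, we have $\|\mathbf 1_SX\|_2\le\sqrt\eta\,\|z\|_2$. By (Conv) and (2.1),
$$(1-q)\|z\|_2^2\le\big|\langle(l^\pm)'(\bar Z^\pm)-(l^0)'(Z^*),z\rangle\big|\le r_0|S|^{1/2}\sqrt\eta\,\|z\|_2 .$$
Thus $\|z\|_2\le r|S|^{1/2}$, and so $\|\mathbf 1_S(u^+-u^-)\|_2\ge2r|S|^{1/2}$. For one of the two signs, $\|\mathbf 1_S(\hat u-u^\pm)\|_2\ge r|S|^{1/2}$. For that sign,
$$\|\hat u-u^\pm\|_\infty\ge r,\qquad\|\hat u-u^\pm\|_2\ge r^2e^{-C_1K},$$
with $C_1=C_1(d,b,q)$.

Accuracy $\varepsilon$ in $\|\cdot\|_\infty$ therefore forces $r\le\varepsilon$. By (3.6),
$$k+1\ge j_0+\log_2\ln(1/\varepsilon)-\log_2\ln(1/\theta).$$
Accuracy $\varepsilon\le e^{-2C_1K}$ in $\|\cdot\|_2$ forces $r\le\varepsilon^{1/4}$, which lowers this bound by $2$. □

## 4 Matching upper bounds

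### 4.1 Stability in $\mathbb H^{\infty,\infty}$

Call a measurable function $N:[0,T]\to[0,\infty)$ a *steering bound* if, for every $t$ and every $\xi\in\mathbb L^2(\mathcal F_t)$, some trajectory $z$ on $[t,T]$ starts at $\xi$ and satisfies $[z]_t^2\le N(t)|\xi|^2$. The zero control shows that
$$N_0(t):=\int_0^{T-t}e^{2bs}\,\mathrm ds$$
is always a steering bound. For $d\ge2$, we have $\int_0^T(1+N_0)\,\mathrm dt\le CK$.

Estimating the iterates one at a time would lose a large factor at each step. The next lemma treats a whole family together, and loses that factor only once. Bold letters denote stacked families, so that $|\mathbf z|^2=\sum_k|z_k|^2$.

**Lemma 4.1.** *Let $z_k\in\mathcal V$ and $w_k\in\mathcal V^\perp$ for $1\le k\le n$. Suppose that there are predictable processes $\delta_k\ge0$ and constants $\kappa,h,g\ge0$, with $\kappa+h<1$, such that a.e.*
$$|w_k-z_k|\le\kappa|z_k|+\delta_k,\qquad|\boldsymbol\delta|\le h|\mathbf z|+g.$$
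*Then $\|\mathbf z\|_\infty\le\Gamma g$ for each of the following choices, where $C$ depends only on $(\kappa,h,b)$:*

1. *$\Gamma=\exp\big(C\int_0^T(1+N)\,\mathrm dt\big)$, for any steering bound $N$;*
2. *$\Gamma=e^{CT}$, if $d=1$ and $h\le(1-\kappa)^3/20$;*
3. *$\Gamma=CT^2e^{3bT}$, if the filtration is trivial.*

The proof is in Section 5.2.

**Corollary 4.2.** *For large $T$, the supremum of $\|(\nabla^2\mathcal J(u))^{-1}\|_{\mathcal L(\mathbb H^{\infty,\infty})}$, over all problems satisfying our assumptions and all $u$, lies between $e^{cK}$ and $e^{CK}$.*

*Proof.* Let $\nabla^2\mathcal J(u)(v)=f$ and $z=(v,X)\in\mathcal V$. Then $w:=l''(Z^u)z-(f,0)$ belongs to $\mathcal V^\perp$. Lemma 4.1 with $n=1$, $\kappa=q$, $h=0$ and $g=\|f\|_\infty$ gives the upper bound.

In Proposition 3.1, $u^*=-(\nabla^2\mathcal J)^{-1}\nabla\mathcal J(0)$ has norm at least $e^{cK}$. The lower bound follows from (3.1). □

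### 4.2 Two choices for the first phase

Both algorithms below start from $u^{(0)}=0$, perform $n$ preliminary steps, and then take full Newton steps. Each step uses one query. We write $Z^{(k)}:=Z^{u^{(k)}}$.

**Algorithm 1 (frozen Hessian).** For $k=1,\dots,n$, set $Z^{(k)}:=Z^{(k-1)}+z$, where $z$ minimizes $\langle l'(Z^{(k-1)}),z\rangle+\frac12\|z\|_2^2$ over $\mathcal V$.

This is a preconditioned gradient step. It solves the linear-quadratic subproblem of the Newton method with $l''$ replaced by the identity.

**Algorithm 2 (consistent model).** For $k=1,\dots,n$, choose any cost $l_k$ that satisfies (Conv) and (Reg) and reproduces the answers at $u^{(0)},\dots,u^{(k-1)}$. Let $u^{(k)}$ be the optimal control for $l_k$.

Such a cost exists, since $l$ is one. This is an interpolatory algorithm in the sense of [TWW88]. Its subproblems are nonlinear, and we use it only to bound the number of queries when $d=1$. Its analysis needs the following lemma, proved in Section 5.3.

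**Lemma 4.3.** *For every $p\ge1$ and $h\in(0,1]$, there exist $r\in(0,1)$ and $C$ with the following property. For any $n$ and any $z_0,\dots,z_n\in\mathbb R^p$, the numbers $m_k:=\min_{i<k}\min(|z_k-z_i|,|z_i|)$ satisfy*
$$\sum_{k=1}^nr^{-2k}(2m_k)^2\le h^2\sum_{k=1}^nr^{-2k}|z_k|^2+C^2|z_0|^2.$$

**Theorem 4.4.** *Let $\varepsilon\in(0,1/e]$. After $n$ preliminary steps and $\lceil\log_2\ln(1/\varepsilon)\rceil$ full Newton steps, we have $\|u-u^*\|_\infty\le\varepsilon$ in each of the following cases:*

1. *Algorithm 1, with $n\ge C\int_0^T(1+N)\,\mathrm dt$ for some steering bound $N$;*
2. *Algorithm 2, with $d=1$ and $n\ge CT$;*
3. *Algorithm 1, with a trivial filtration and $n\ge C(\ln T+bT)$.*

Case 1 with $N=N_0$ and case 2 give the upper bound of Theorem 2.3. Its mean-square version follows from $\|\cdot\|_2\le\sqrt T\|\cdot\|_\infty$.

*Proof.* In each case we use the corresponding part of Lemma 4.1, three times. Let $\Gamma\ge1$ be the largest of the three resulting constants. Put $z_k:=Z^{(k)}-Z^*\in\mathcal V$.

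**Initial error.** The process $w=-l'(Z^*)$ belongs to $\mathcal V^\perp$ and satisfies $|w-z_0|\le q|z_0|+|l'(Z^{(0)})|$. Hence $\|z_0\|_\infty\le3e^{bT}\Gamma$.

**Algorithm 1.** By optimality of the step and by (2.1),
$$w_k:=z_k+l'(Z^{(k-1)})-l'(Z^*)-z_{k-1}\in\mathcal V^\perp,\qquad|w_k-z_k|\le q|z_{k-1}|.\tag{4.1}$$
Let $r=\sqrt q$. Apply Lemma 4.1 to the family $(r^{-k}z_k,r^{-k}w_k)$, with $\kappa=0$, $\delta_k=qr^{-k}|z_{k-1}|$, $h=r$ and $g=\|z_0\|_\infty$. We obtain
$$\|z_n\|_\infty\le C\,\Gamma\,r^n\|z_0\|_\infty.\tag{4.2}$$

**Algorithm 2.** Now $w_k:=l_k'(Z^{(k)})-l'(Z^*)\in\mathcal V^\perp$. The maps $l_k'-\mathrm{id}$ and $l'-\mathrm{id}$ are $q$-Lipschitz, and they agree at $Z^{(i)}$ for $i<k$. Therefore
$$|w_k-z_k|\le q\min_{i<k}\big(|z_k-z_i|+|z_i|\big)\le q|z_k|+2m_k.$$
Apply Lemma 4.3 at each $(t,\omega)$, with $p=2$ and $h=(1-q)^3/20$. The family $(r^{-k}z_k,r^{-k}w_k)$ then satisfies the hypotheses of Lemma 4.1(2), with $\kappa=q$, $\delta_k=2r^{-k}m_k$ and $g=C\|z_0\|_\infty$. So (4.2) holds again, with $r<1$ depending only on $q$.

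**Newton steps.** Let $Z^+$ be obtained from $Z$ by a full Newton step. By (2.1) and (2.3),
$$w:=l'(Z)+l''(Z)(Z^+-Z)-l'(Z^*)\in\mathcal V^\perp .$$
By (Conv) and (Reg),
$$|w-(Z^+-Z^*)|\le q|Z^+-Z^*|+\tfrac12|Z-Z^*|^2.$$
Hence $\|Z^+-Z^*\|_\infty\le\Gamma\|Z-Z^*\|_\infty^2$.

By (4.2), $\Gamma\|z_n\|_\infty\le1/e$ once $n\ge C(1+bT+\ln\Gamma)$, which holds in all three cases. After $j$ Newton steps, the error is then at most $e^{-2^j}$. □

**Remark 4.5.** Algorithm 1 with $n=O(K)$ suffices for Example 3.2 in every dimension. For $d\ge2$, this is case 1 with $N=N_0$. For $d=1$, the construction has $\beta=0$ and $|\alpha|\ge a/6$ on $[0,T_0]$. If $t\le T_0-1$, the control $-\xi/\alpha$ steers $\xi$ to zero in unit time, so there is a constant steering bound independent of $T$.

Also, taking the scalar product of (4.1) with $z_k$ gives $\|z_k\|_2\le q\|z_{k-1}\|_2$ for every problem. Likewise $(1-q)\|z_0\|_2\le3\sqrt Te^{bT}$. This proves the mean-square bound of Remark 2.4.

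## 5 Proofs

### 5.1 Proof of Proposition 3.1

Define the problem on $(T_0,T]$ as in the statement. Minimizing over that interval leaves the terminal cost $\frac12|X_{T_0}|^2$, whatever $\zeta$ is. We can therefore work on $[0,T_0]$ and choose $\zeta$ afterwards.

**Verification.** Let $\tau$ be a random time with a continuous deterministic hazard rate $\lambda$ on $[0,T_0]$. Take the augmented filtration generated by $\mathbf 1_{\tau\le t}$, and set $E:=\{\tau>T_0\}$. Both constructions reduce to minimizing
$$\mathbb E\Big[\int_0^{T_0}(v^2+|X|^2)\,\mathrm dt+|X_{T_0}|^2\Big],\qquad\frac{\mathrm dX}{\mathrm dt}=\alpha v+BX,$$
where $\alpha$ and $B$ are deterministic up to $\tau$ and constant after $\tau$.

Put $\mathcal R(P):=\mathrm{Id}+B^\top P+PB-P\alpha\alpha^\top P$. Let $P^\tau$ solve $-\dot P^\tau=\mathcal R(P^\tau)$, $P^\tau(T_0)=\mathrm{Id}$, with the coefficients in force after a jump at time $\tau$. Let $P$ solve
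$$-\dot P(t)=\mathcal R(P(t))+\lambda(t)\big(P^t(t)-P(t)\big),\qquad P(T_0)=\mathrm{Id},\tag{5.1}$$
with the coefficients in force before the jump.

These are Riccati equations of deterministic regulators with nonnegative weights. For (5.1), the drift is $B-\frac\lambda2\mathrm{Id}$ and the state weight is $\mathrm{Id}+\lambda P^t(t)$. They therefore have global symmetric nonnegative solutions [YZ99, Chapter 6].

Set $\mathsf P_t:=P(t)\mathbf 1_{t<\tau}+P^\tau(t)\mathbf 1_{t\ge\tau}$. By (5.1), the process $\mathsf P_t+\int_0^t\mathcal R(\mathsf P_s)\,\mathrm ds$ is a martingale with bounded total variation. Integration by parts gives the usual completion of squares (cf. [Bis76]): the cost equals
$$x_0^\top P(0)x_0+\mathbb E\int_0^{T_0}(v+\alpha^\top\mathsf PX)^2\,\mathrm dt.$$
Hence, on $E$, the optimal state solves
$$\dot X=(B-\alpha\alpha^\top P)X.\tag{5.2}$$

**Dimension one.** Take $x_0=\zeta=\lambda=1$, $\beta=0$ and $l^0=\frac12(u-ax)^2+\frac12x^2$. On $[0,T_0]$, let $\alpha_t=a/6$ for $t\le\tau$ and $\alpha_t=-1$ for $t>\tau$. With $v=u-aX$, we have $B=a\alpha$.

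After the jump, $P^\tau=p$ solves $-\dot p=1-2ap-p^2$, so $0\le p\le1$. Equation (5.1) becomes
$$-\dot P=1+\tfrac{a^2}3P-\tfrac{a^2}{36}P^2+p-P.$$
The right side is negative at $P=3$, so $P\le3$. By (5.2),
$$\dot X=\tfrac a6\big(a-\tfrac a6P\big)X\ge\tfrac{a^2}{12}X.$$
Thus $y^*\ge ae^{a^2T_0/12}$, while $\mathbb P(E)=e^{-T_0}$.

**Dimension two.** The jump will leave one direction uncontrollable. The controller therefore works hard to reduce the state in that direction. We rotate the direction at a speed that turns this effort into growth. Instability through rotation is the classical mechanism of Markus and Yamabe [MY60]; here it has to be produced by an optimal feedback.

On $[0,T_0]$, take $l^0=\frac12(u^2+|x|^2)$ and $B=\beta=b\,\mathrm{Id}$. Let
$$-\dot\nu=1+2b\nu,\qquad-\dot p=1+2bp-p^2,\qquad\nu(T_0)=p(T_0)=1.$$
Then $\nu\ge1$ is decreasing and $0\le p\le\min(\nu,2b+1)$. Introduce the time change $s(t):=\int_0^t\nu$, and let $\bar s:=s(T_0)$. Solving for $\nu$ gives $cK\le\bar s\le CK$. Define
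$$J:=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad R(t):=e^{-s(t)J/4},\qquad\mathsf e:=\frac1{\sqrt2}\begin{pmatrix}1\\1\end{pmatrix},\qquad\lambda:=100\,\nu .$$
Set $\alpha_t:=R(t)\mathsf e$ for $t\le\tau$, and $\alpha_t:=R(\tau)(0,1)^\top$ for $t>\tau$. Then $\mathbb P(E)=e^{-100\bar s}$ and
$$P^\tau(t)=R(\tau)\operatorname{diag}\big(\nu(t),p(t)\big)R(\tau)^\top .$$

The matrix $U:=\nu\,\mathrm{Id}-P$ vanishes at $T_0$ and satisfies
$$-\dot U=(2b-\lambda)U+\lambda\big(\nu\,\mathrm{Id}-P^t(t)\big)+P\alpha\alpha^\top P.$$
The last two terms are nonnegative matrices, so $U\ge0$. Therefore $Q:=\nu^{-1}R^\top PR$ satisfies $0\le Q\le\mathrm{Id}$. In the variable $s$, equation (5.1) becomes
$$-\frac{\mathrm dQ}{\mathrm ds}=100\big(\operatorname{diag}(1,p/\nu)-Q\big)+F,\qquad F:=\frac{\mathrm{Id}-Q}{\nu^2}-\frac{JQ-QJ}4-Q\mathsf e\mathsf e^\top Q,$$
with $|F|\le3$.

For large $T$, let $s_1$ be the value of $s$ at which $\nu=100(2b+1)$. The difference $\bar s-s_1$ depends only on $b$. If $s\le s_1-1$, then $p/\nu\le1/100$ on $[s,s+1]$. With $Q_0:=\operatorname{diag}(1,0)$, variation of constants gives
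$$|Q(s)-Q_0|\le\tfrac1{100}+\tfrac3{100}+e^{-100}\le\tfrac1{20},\qquad s\le s_1-1.\tag{5.3}$$

By (5.2), the vector $\xi:=e^{-bt}R^\top X$ satisfies, on $E$,
$$\frac{\mathrm d\xi}{\mathrm ds}=\Big(\frac J4-\mathsf e\mathsf e^\top Q\Big)\xi=M\xi-\mathsf e\mathsf e^\top(Q-Q_0)\xi,\qquad M:=-\frac14\begin{pmatrix}2&1\\1&0\end{pmatrix}.$$
The symmetric matrix $M$ has eigenvalues $(-1\pm\sqrt2)/4$. They have opposite signs, and both exceed $1/10$ in absolute value. Let $\xi_\pm$ be the coordinates of $\xi$ in a corresponding orthonormal eigenbasis. Take for $x_0$ the unit eigenvector of the positive eigenvalue.

By (5.3), the function $W:=\xi_+^2-\xi_-^2$ satisfies $W(0)=1$ and, for $s\le s_1-1$,
$$\frac{\mathrm dW}{\mathrm ds}\ge2\Big(\frac1{10}-\frac1{20}\Big)|\xi|^2\ge\frac W{10}.$$
Hence $|\xi(s_1-1)|\ge e^{(s_1-1)/20}$. On the remaining interval, whose length depends only on $b$, we have $|\mathrm d\xi/\mathrm ds|\le2|\xi|$. So on $E$ the state $X^*_{T_0}$ is a deterministic vector of norm at least $c\,e^{\bar s/20}$. Choose $\zeta$ in its direction.

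**Higher dimension.** Keep $\beta=b\,\mathrm{Id}$ and $l^0=\frac12|z|^2$ on $[0,T_0]$, and extend $x_0$, $\alpha$ and $\zeta$ by zeros. □

### 5.2 Proof of Lemma 4.1

Write $z_k=(v_k,X_k)$, and let $Y_k$ be the adjoint of $w_k$. Put $\theta:=\kappa+h$, $G:=g\sqrt T$ and $\rho_t:=[\mathbf z]_t$. The conditional inequalities below hold a.s. for each fixed $t$. By Fubini's theorem, their consequences for $\mathbf X$, $\mathbf Y$ and $\mathbf v$ hold $\mathrm dt\otimes\mathrm d\mathbb P$-a.e. We may then apply Gronwall's lemma path by path.

The hypothesis gives $|\mathbf w-\mathbf z|\le\theta|\mathbf z|+g$. Since $w_k^u=-\alpha\cdot Y_k$ and $|\mathbf z|\le|\mathbf v|+|\mathbf X|$, we obtain
$$(1-\theta)|\mathbf z|\le|\alpha||\mathbf Y|+|\mathbf X|+g,\qquad[\mathbf w]_t\le2\rho_t+G.\tag{5.4}$$

**Part 1.** We may assume $N\le N_0$. Apply (2.2) to $w_k$ and to a trajectory that starts at $Y_{k,t}$ and satisfies the steering bound. This gives $|Y_{k,t}|\le\sqrt{N(t)}\,[w_k]_t$, hence $|\mathbf Y|\le\sqrt N(2\rho+G)$. Applying (2.2) to $w_k$ and $z_k$, and summing over $k$, gives
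$$(1-\theta)\rho^2-G\rho\le\mathbf X\cdot\mathbf Y\le\sqrt N\,|\mathbf X|\,(2\rho+G).$$
Consequently, using (5.4),
$$\rho\le C\big(\sqrt N|\mathbf X|+G\big),\qquad|\mathbf z|\le C(1+N)\big(|\mathbf X|+G\big).\tag{5.5}$$
The state equation now gives $|\dot{\mathbf X}|\le C(1+N)(|\mathbf X|+G)$, with $\mathbf X_0=0$. Therefore
$$|\mathbf X|+G\le G\exp\Big(C\int_0^T(1+N)\,\mathrm dt\Big).$$
We conclude by (5.5), since $\sqrt T(1+N)\le e^{CT}$.

**Part 2.** Set $\mu:=1-\kappa$. Since $d=1$, identity (2.2) gives $Y_{j,t}X_{k,t}=\langle w_j,z_k\rangle_t$ for all pairs $(j,k)$. Square these identities and sum them. This yields
$$|\mathbf X||\mathbf Y|\le[\mathbf z]_t[\mathbf w]_t\le\rho(2\rho+G).\tag{5.6}$$
This is the step that fails for $d\ge2$, where (2.2) controls only scalar products.

We have $|w_k^u-v_k|\le\kappa|v_k|+|X_k|+\delta_k$. At each point we can therefore write
$$-\alpha Y_k=w^u_k=A_kv_k+\eta_k,\qquad A_k\in[\mu,2],\qquad|\eta_k|\le|X_k|+\delta_k.$$
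It follows that
$$\alpha\,\mathbf X\cdot\mathbf v=-\alpha^2\sum_k\frac{X_kY_k}{A_k}-\alpha\sum_k\frac{X_k\eta_k}{A_k}.$$

For the first sum, (2.2) gives $X_kY_k\ge\mu[z_k]_t^2-[\delta_k]_t[z_k]_t$. Hence
$$\sum_k\frac{X_kY_k}{A_k}\ge\frac\mu2\rho^2-\frac1\mu(h\rho+G)\rho.$$
For the second sum, use (5.4) with $1-\theta\ge\mu/2$, and then (5.6):
$$\Big|\alpha\sum_k\frac{X_k\eta_k}{A_k}\Big|\le\frac{|\alpha||\mathbf X|}\mu\big(|\mathbf X|+h|\mathbf z|+g\big)\le\frac{2h}{\mu^2}\alpha^2\rho(2\rho+G)+C\big(|\mathbf X|^2+g^2\big).$$

Since $h\le\mu^3/20$, we have $h/\mu+4h/\mu^2\le\mu/4$. Combining the last three displays,
$$\alpha\,\mathbf X\cdot\mathbf v\le-\alpha^2\Big(\frac\mu4\rho^2-CG\rho\Big)+C\big(|\mathbf X|^2+g^2\big)\le C\big(|\mathbf X|^2+G^2\big).$$
Thus $\frac{\mathrm d}{\mathrm dt}|\mathbf X|^2\le C(|\mathbf X|^2+G^2)$, and $|\mathbf X|\le e^{CT}g$. We conclude by (5.5) with $N=N_0\le Te^{2bT}$.

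**Part 3.** All processes are now deterministic. By (5.5) at $t=0$, we have $\rho_0\le CG$. The state equation and the Cauchy–Schwarz inequality give $|\mathbf X_t|\le\sqrt{N_0(0)}\,\rho_0$. By (5.5) again,
$$|\mathbf z|\le C\big(1+N_0(0)\big)^{3/2}G\le CT^2e^{3bT}g.\qquad\square$$

### 5.3 Proof of Lemma 4.3

Let $\lambda:=h/3$ and $\mathcal B:=\{k\ge1:m_k>\lambda|z_k|\}$. Fix $s>0$ and consider the indices $k\in\mathcal B$ with $m_k\in(s,2s]$. The corresponding points lie in the ball of radius $2s/\lambda$ about the origin, at mutual distances larger than $s$. Comparing volumes, there are at most $(1+4/\lambda)^p$ of them.

Moreover, $m_k\le|z_{j-1}|$ whenever $k\ge j\ge1$. Summing over dyadic values of $s$, we get
$$\sum_{k\in\mathcal B,\,k\ge j}m_k^2\le A|z_{j-1}|^2,\qquad A:=\tfrac43(1+4/\lambda)^p.$$

Choose $r\in(0,1)$ such that $A(r^{-2}-1)=\lambda^2$. Write $r^{-2k}=1+(r^{-2}-1)\sum_{j=1}^kr^{-2(j-1)}$ and exchange the sums:
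$$\sum_{k\in\mathcal B}r^{-2k}m_k^2\le A|z_0|^2+\lambda^2\sum_{j=0}^{n-1}r^{-2j}|z_j|^2.$$
The indices outside $\mathcal B$ contribute at most $\lambda^2\sum_{k=1}^nr^{-2k}|z_k|^2$. Since $8\lambda^2\le h^2$, the lemma holds with $C^2=4(A+1)$. □

## 6 Conclusion

For the jointly strongly convex problems of Section 2.1, the quadratic phase of the Newton method of [GG22] is optimal among deterministic algorithms, including its leading constant. Its first phase can be shortened from $e^{\Theta(K)}$ to $\Theta(K)$ queries, and no further in the worst case and in the essential supremum norm. This length is linear in the horizon for a scalar state. With two or more state variables, it is quadratic when there is no drift and exponential when an unstable drift is allowed.

Three questions are left open: whether the same lower bounds hold in a Brownian filtration, how they change under a uniform modulus of continuity on the coefficients, and whether the bound $O(T)$ can be reached for all scalar problems with linear-quadratic subproblems only.

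## References

[ASS19] Y. Arjevani, O. Shamir, and R. Shiff. "Oracle complexity of second-order methods for smooth convex optimization". In: *Mathematical Programming* 178 (2019). arXiv:1705.07260.

[Bis76] J.-M. Bismut. "Linear quadratic optimal stochastic control with random coefficients". In: *SIAM Journal on Control and Optimization* 14.3 (1976), pp. 419–444.

[FZ26] Y. Feng and H. Zhang. "Convergence analysis of Newton methods for nonlinear optimal control problems". arXiv:2609.30117 (2026).

[GG22] E. Gobet and M. Grangereau. "Newton method for stochastic control problems". In: *SIAM Journal on Control and Optimization* 60 (2022). Statement numbers refer to the preprint, hal-03108627.

[MY60] L. Markus and H. Yamabe. "Global stability criteria for differential systems". In: *Osaka Mathematical Journal* 12 (1960), pp. 305–317.

[NA20] S. Na and M. Anitescu. "Exponential decay in the sensitivity analysis of nonlinear dynamic programming". In: *SIAM Journal on Optimization* 30 (2020). arXiv:1912.06734.

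[NY83] A. S. Nemirovsky and D. B. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.

[Pre26] "Performance estimation reveals worst-case limitations of finite-horizon LQR". Preprint, arXiv:2612.24277 (2026).

[SNA22] S. Shin, S. Na, and M. Anitescu. "Near-optimal performance of stochastic model predictive control". arXiv:2210.08599 (2022).

[TWW88] J. F. Traub, G. W. Wasilkowski, and H. Woźniakowski. *Information-Based Complexity*. Academic Press, 1988.

[YZ99] J. Yong and X. Y. Zhou. *Stochastic Controls: Hamiltonian Systems and HJB Equations*. Springer, 1999.
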